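# STOCHASTIC APPROXIMATION IN REAL TIME: OPTIMAL RATE AND EFFICIENCY FOR EVERY SCHEDULE IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic root finding is studied for an arbitrary deterministic arrangement of processors, delays and communications. The dimension $d$ is fixed, the root lies in a known cube, a quadratic Liapunov condition holds, and the noise is a martingale difference with bounded variance. Arithmetic and message length are not charged. A scalar recursion is shown to give the minimax mean square error of every schedule, up to constants that do not depend on the schedule. For independent, identically distributed noise and functions differentiable at the root, the same recursion gives the exact supremum of the attainable asymptotic efficiencies. In this setting a long pipe line of $p$ processors unavoidably loses, to first order, $\ln\ln p/\ln(1+2/d)$ cycles.

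## 1. Introduction

This paper determines how much a given arrangement of processors can speed up stochastic approximation. An algorithm is constructed for every arrangement, a matching lower bound is proved, and the best limit covariance is identified.

Let $f:\mathbf R^d\to\mathbf R^d$ have a root $\theta$, and suppose that $f$ can be measured only with noise. The procedure of Robbins and Monro [2] is

$$X_{n+1}=X_n+a_nY_n,\qquad Y_n=f(X_n)+\xi_n. \tag{1.1}$$

Under standard conditions, $N$ successive measurements give a mean square error of order $1/N$. Slope estimation or averaging [3–5] yields the optimal limit covariance

$$\Sigma=F^{-1}S(F^{-1})', \tag{1.2}$$

where $F$ is the Jacobian of $f$ at $\theta$ and $S$ is the noise covariance.

Zhu and Yin [1] proposed to judge such procedures in real time. When a measurement takes $r$ time units, they place $r+1$ processors in a pipe line and obtain a speedup of $r+1$. They argue that communication will not stand in the way of using many processors. Their limit theorem keeps $r$ fixed, however. It does not tell how many processors can be used in a given time, or what other arrangements can achieve. The obstacle is that measurements must be taken near the unknown root, while measurements in progress at the same time cannot guide one another.

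We describe a general arrangement as in the graph oracle model of [8]. A *schedule* is a finite set $\mathcal P$ of $N$ measurements with a strict partial order $\prec$. The relation $u\prec v$ means that $Y_u=f(X_u)+\xi_u$ is available when $X_v$ is chosen. We adjoin a last element $*$, and $X_*$ is the final estimate. A *procedure* chooses each $X_v$ as a measurable function of $(Y_u)_{u\prec v}$ and of random numbers, which may be shared. No limit is placed on arithmetic or on the length of messages. The pipe line of [1] is the schedule $\{1,\dots,N\}$ with $u\prec v$ when $u\le v-r-1$.

Define the *effective number of measurements* at $v\in\mathcal P\cup\{*\}$ by

$$M_v^{1+d/2}=1+\sum_{u\prec v}M_u^{d/2}. \tag{1.3}$$

For fixed $d$, a root in a known cube, and a quadratic Liapunov condition, we prove the following.

1. For martingale difference noise of bounded variance, the minimax mean square error of every schedule is of exact order $1/M_*$ (Theorems 2.1 and 3.1). One algorithm, which uses no constants of the problem, attains the order $1/M_v$ at all $v$ simultaneously.
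2. For i.i.d. noise and $f$ differentiable at $\theta$, the supremum of the attainable efficiencies along any sequence of schedules is the asymptotic fraction of measurements $u$ for which $M_u$ is of order $N$. Under the local condition of [1], whose Hölder exponent is unspecified, it is the fraction for which $M_u=N^{1-o(1)}$ (Theorem 4.1).
3. In the setting of item 2, a pipe line with $p\to\infty$ processors that runs for time $N$ can have the full speedup $p$ if and only if $p=o(N/\ln\ln N)$. Under the local condition of [1], the criterion is $p=o(N)$ (Theorem 5.2).
4. In the setting of item 1, a vertex-transitive network attains the sequential rate for all the measurements that can reach a vertex if and only if it has polynomial growth (Theorem 5.3).

Limit theorems for particular distributed and asynchronous recursions are given in [1, 6, 7]. For convex optimization in unrestricted dimension, Woodworth et al. [8] bound the error of a general schedule from below by its depth and size, and they note that the bound can be loose. Periodic communication is settled in that setting, up to logarithms, in [9].

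The closest earlier work in fixed dimension is that of Duchi, Ruan and Yun [10], on $k$ synchronous batches of size $p$. The exponent $1-(d/(d+2))^k$, the scale $d\ln\ln p$ for the number of batches, and the use of nested perturbations for a lower bound are found there. Their upper and lower bounds differ by factors that grow with $p$. Two-stage root finding under additional smoothness is studied in [11], and a related batched bandit problem in [12]. The contribution here is to treat every partial order, with no logarithmic loss, and to obtain the exact efficiency.

Section 2 presents the algorithm and its error bound. The lower bound is proved in Section 3, and the limit distribution is studied in Section 4. Section 5 applies the results to pipe lines and networks. Two proofs are deferred to an appendix. Throughout, a prime denotes transposition and $g_x$ is the gradient or Jacobian of $g$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

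## 2. The Algorithm

Let $D=[0,1]^d$. Number the measurements in any way compatible with $\prec$, and let $\mathcal G_u$ be the $\sigma$-algebra of everything that precedes $u$ in this numbering. The random numbers used by our algorithm at $u$ are independent of $\mathcal G_u$. Together with $\mathcal G_u$ they generate $\mathcal F_u$. We use the following conditions, with $\kappa\ge2$.

(A1) $f$ is measurable, $\theta\in D$, and $|f(x)|\le\kappa|x-\theta|$. There is a Liapunov function $V$, which need not be known, such that $V_x(\theta)=0$ and, for $x,y\in D$,

$$|V_x(x)-V_x(y)|\le\kappa|x-y|,\qquad V_x'(x)f(x)\le-|x-\theta|^2 .$$

(A2) $E(\xi_u|\mathcal F_u)=0$ and $E(|\xi_u|^2|\mathcal F_u)\le\sigma^2$.

**Remark.** The growth bound matters only on $D$. If a measurement requested outside $D$ is made at the nearest point of $D$, the resulting function satisfies the bound everywhere.

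Put $\varepsilon_v=M_v^{-1/2}$. By (1.3) and transitivity,

$$\varepsilon_v^{-d-2}=1+\sum_{u\prec v}\varepsilon_u^{-d},\qquad \varepsilon_v\le\varepsilon_u\le1\ \text{ for }u\prec v. \tag{2.1}$$

It follows that $M_v\le1+\#\{u:u\prec v\}$.

For each $h=1,\frac12,\frac14,\dots$, partition $D$ into dyadic cubes of side $h$. Let $b=13(d+2)$. At $v$, the algorithm proceeds as follows.

*Step 1.* Call a cube of side $h$ *full* if it contains at least $(2b-1)h^{-2}$ of the points $X_u$, $u\prec v$. Divide the first $(2b-1)h^{-2}$ of these measurements into $2b-1$ consecutive blocks of size $h^{-2}$, with block averages $\bar Y_i$. The *score* of the cube is $h+\operatorname{median}_i|\bar Y_i|$.

*Step 2.* Let $\hat\theta_v$ be the center of a full cube of least score, with ties broken by a fixed rule. If no cube is full, take the center of $D$.

*Step 3.* If $v=*$, output $\hat\theta_*$. Otherwise measure at

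$$X_v=\hat\theta_v+\varepsilon_vZ_v,\qquad Z_v\text{ having density }c_d(1+|z|)^{-d-3/2}. \tag{2.2}$$

The median of block averages is a classical device [13]. The heavy tail in (2.2) lets the algorithm recover when many predecessors have made the same error.

**Theorem 2.1.** *Under* (A1) *and* (A2)*, there is a $t_0=t_0(d,\kappa,\sigma)$ such that, for every schedule, every $v\in\mathcal P\cup\{*\}$ and every $t>0$,*

$$P(|\hat\theta_v-\theta|>t\varepsilon_v)\le(t_0/t)^3. \tag{2.3}$$

*In particular, $E|\hat\theta_v-\theta|^2\le3t_0^2/M_v$. The same holds if, at each measurement, an independent coin selects* (2.2) *with probability at least $1/2$ and some other point is used otherwise.*

The proof rests on two facts about a single cube.

**Lemma 2.2.** *Fix $v$ and a dyadic cube $Q$ with side $h$ and center $x$. Let $\rho=|x-\theta|$.*

(a) *If $\rho\ge4\kappa^2\sqrt d\,h$, every average of values of $f$ on $Q$ has norm at least $\rho/(8\kappa)$.*

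(b) *The probability that $Q$ is full and at least $b$ of its blocks have a noise average of norm at least $sh$ is at most $Cs^{-2b}$.*

*Proof.* (a) For $y\in Q$ we have $|y-\theta|\ge\rho/2\ge2\kappa^2\sqrt d\,h$. Hence

$$V_x'(x)f(y)\le-|y-\theta|^2+\kappa^2\sqrt d\,h|y-\theta|\le-\rho^2/8 .$$

Average over $y$ and use $|V_x(x)|\le\kappa\rho$.

(b) Let $H_i$ be the event that block $i$ is completed and its noise average has norm at least $sh$. Let $H$ be an intersection of events $H_j$ with $j<i$, and let $\chi_u$ indicate that $u$ belongs to block $i$. Then $1_H\chi_u$ is $\mathcal F_u$-measurable and $\sum_u\chi_u\le h^{-2}$. By (A2),

$$E\Big|\sum_u1_H\chi_u\xi_u\Big|^2\le\sigma^2h^{-2}P(H).$$

Chebyshev's inequality gives $P(H\cap H_i)\le(\sigma/s)^2P(H)$. Iterate, and sum over the choices of $b$ blocks. ∎

*Proof of Theorem* 2.1. We use induction along the numbering. The constants $c,C$ below do not depend on $t_0$, which is taken large. Write $\varepsilon=\varepsilon_v$. We may assume that $t>t_0$ and $t\varepsilon\le\sqrt d$, since otherwise (2.3) is trivial. Then $\varepsilon\le1/2$, so

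$$W:=\sum_{u\prec v}\varepsilon_u^{-d}\ge\tfrac12\varepsilon^{-d-2}.$$

Let $a=1/(8(d+2))$. Choose a power of two $h_0$ with $\frac12t^{1-2a}\varepsilon<h_0\le t^{1-2a}\varepsilon$. For large $t_0$ we have $\sqrt d\,h_0\le t\varepsilon$, and hence $h_0\le1$. Let $Q_0$ be the cube of side $h_0$ that contains $\theta$.

We first show that $Q_0$ is likely to be full. Call $u\prec v$ *accurate* if $|\hat\theta_u-\theta|\le2t\varepsilon_u$, and give $u$ the weight $\varepsilon_u^{-d}$. By the induction hypothesis and Markov's inequality, the accurate $u$ have total weight at least $W/2$, except with probability

$$2\Big(\frac{t_0}{2t}\Big)^3=\frac14\Big(\frac{t_0}t\Big)^3. \tag{2.4}$$

If $u$ is accurate, all of $Q_0$ lies within $3t\varepsilon_u$ of $\hat\theta_u$. Thus

$$\pi_u:=P(X_u\in Q_0|\mathcal G_u)\ge c\,h_0^d\,\varepsilon_u^{-d}\,t^{-d-3/2}.$$

Outside the exceptional event in (2.4), it follows that

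$$\sum_{u\prec v}\pi_u\ge c\,h_0^{-2}(h_0/\varepsilon)^{d+2}t^{-d-3/2}\ge c\,h_0^{-2}t^{1/4}. \tag{2.5}$$

Let $\nu$ count the $u\prec v$ with $X_u\in Q_0$. Since $1-(1-e^{-1})\pi\le e^{-\pi/2}$, successive conditioning gives $E\exp(\frac12\sum_{u\prec v}\pi_u-\nu)\le1$. The probability that (2.5) holds and $Q_0$ is not full is therefore at most

$$\exp\{h_0^{-2}(2b-ct^{1/4})\}\le Ct^{-3}.$$

Next apply Lemma 2.2(b) to $Q_0$ with $s=t^a/2$. Except with probability $Ct^{-2ab}\le Ct^{-3}$, a full $Q_0$ has score at most

$$h_0(1+\kappa\sqrt d+t^a/2)\le t^{1-a}\varepsilon .$$

Suppose that $Q_0$ is full with such a score, and that $|\hat\theta_v-\theta|>t\varepsilon$. The selected cube then has $\rho>t\varepsilon$, while its side $h$ and its median are both at most $t^{1-a}\varepsilon<t^{-a}\rho$. For large $t_0$, Lemma 2.2(a) applies. It shows that at least $b$ of the noise averages of this cube have norm at least $\rho/(16\kappa)$. By Lemma 2.2(b), the probability that such a cube exists is at most

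$$C\sum_{h\le t^{1-a}\varepsilon}\ \sum_{Q:\,\rho>t\varepsilon}\Big(\frac h\rho\Big)^{2b}\le C\sum_{h\le t^{1-a}\varepsilon}\Big(\frac h{t\varepsilon}\Big)^{2b-d}\le Ct^{-a(2b-d)}\le Ct^{-3}.$$

Here $h$ is dyadic and the inner sum runs over the cubes of side $h$.

Altogether, the left side of (2.3) is at most $\frac14(t_0/t)^3+Ct^{-3}$. Taking $t_0^3\ge2C$ completes the induction. ∎

## 3. A Lower Order Estimate

In this section the noise variables are independent $N(0,I)$, and the procedure is arbitrary. For $f(x)=\theta-x$, every schedule permits a mean square error $d/N$. We show that an arbitrarily weak nonlinearity replaces $N$ by $M_*$.

**Theorem 3.1.** *Let $0<\zeta\le1/2$. There is a $c=c(d,\zeta)>0$ with the following property. For every schedule and every procedure, there is a smooth gradient field $f$, with $\sup_x\|f_x(x)+I\|\le\zeta$ and root $\theta\in D$, such that*

$$P(|X_*-\theta|^2\ge c/M_*)\ge1/2 .$$

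Such an $f$ satisfies (A1) with $V=|x-\theta|^2$ and $\kappa=2$. Thus, for $\kappa\ge2$ and $\sigma^2\ge d$, the minimax mean square error under (A1) and (A2) lies between $c/M_*$ and $C/M_*$ for every schedule.

We construct a random $f$. Let $\phi:\mathbf R^d\to[0,1]$ be smooth and radial, equal to $1$ for $|x|\le1/8$, and supported in $|x|<1$, with $0\le-x'\phi_x(x)\le1$. Such a function exists because $\ln8>1$. Put

$$A(x)=\phi(x)I+\phi_x(x)x'.$$

This matrix is symmetric, with eigenvalues among $\phi$ and $\phi+x'\phi_x$, so $\|A(x)\|\le1$. Moreover, $A(x)w$ is the gradient of $\phi(x)w'x$. Let $\Lambda\ge1$ bound the first two derivatives of $x\mapsto A(x)w$ for $|w|\le1$.

Let $f_0$ be a smooth gradient field that equals $c_0-x$ on the closed ball $B(c_0,R)$, where $R\le1$. Fix $0<\eta\le1/(32\Lambda)$ and an integer $J$. Put $R_j=16^{-j}R$, and let the $w_j$ be independent and uniform on $B(0,\eta R_j)$. Define

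$$c_{j+1}=c_j+w_j,\qquad B_j=B(c_j,R_j),\qquad f_{j+1}(x)=f_j(x)+A\Big(\frac{x-c_j}{R_j}\Big)w_j. \tag{3.1}$$

Since $B_{j+1}\subset B(c_j,R_j/8)$, induction gives $f_j(x)=c_j-x$ on $B_j$. The derivatives of the successive perturbations are supported in disjoint annuli. Hence $f_J-f_j$ vanishes outside $B_j$, and

$$|f_J-f_j|\le2\eta R_j,\qquad\|(f_J-f_j)_x\|\le\Lambda\eta,\qquad\|(f_J-f_j)_{xx}\|\le\Lambda\eta/R_J. \tag{3.2}$$

Run the procedure on $f=f_J$, with root $\theta=c_J$. In the next two lemmas, probabilities include the choice of the $w_j$.

**Lemma 3.2.** *There is a $C_0=C_0(d)\ge16$ such that, for every $v\in\mathcal P\cup\{*\}$ and $0\le l\le J$,*

$$P(X_v\in B_l)\le\Gamma\Big(\frac{R_l}{\varepsilon_v}\Big)^d,\qquad\text{where }\ \Gamma=\Big(\frac{C_0}{\eta R}\Big)^{d(d+2)}. \tag{3.3}$$

The point is that $\Gamma$ depends neither on the number of scales nor on the depth of the schedule. For fixed $v$, let $\Omega_j$ be the event that more than $R_j^{-2}$ of the points $X_u$, $u\prec v$, lie in $B_j$. When $\Omega_j$ fails, little is known about $w_j$. The following precise form of this statement is proved in the appendix. Put $\alpha=(d+1)/(d+2)$.

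**Lemma 3.3.** *Let $0\le j<l\le J$. Let $H$ be the sure event or, if $j\ge1$, the event $\Omega_{j-1}$. Then, with $C=C(d)$,*

$$P(\{X_v\in B_l\}\cap H\cap\Omega_j^c)\le C\Big(\frac{R_l}{\eta R_j}\Big)^dP(H)^\alpha .$$

*Proof of Lemma* 3.2. Assume (3.3) for all $u\prec v$. Markov's inequality and (2.1) give

$$P(\Omega_j)\le R_j^2\sum_{u\prec v}\Gamma(R_j/\varepsilon_u)^d\le\Gamma(R_j/\varepsilon_v)^{d+2}. \tag{3.4}$$

Let $i\ge0$ be the least integer with $R_i\le\varepsilon_v$. Then $R_i\ge R\varepsilon_v/16$. If $l\le i$, the right side of (3.3) is at least $1$.

If $l>i$, split the event $\{X_v\in B_l\}$ according to the first $j\in[i,l)$ for which $\Omega_j$ fails. If there is no such $j$, then $\Omega_{l-1}$ occurs, and this case is covered by the term $j=l$ below. Lemma 3.3 and (3.4) yield

$$
\begin{aligned}
P(X_v\in B_l)&\le C\eta^{-d}\Big[\Big(\frac{R_l}{R_i}\Big)^d+\sum_{j=i+1}^l\Big(\frac{R_l}{R_j}\Big)^dP(\Omega_{j-1})^\alpha\Big]\\
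&\le C\eta^{-d}\Big(\frac{R_l}{\varepsilon_v}\Big)^d\Big[R^{-d}+\Gamma^\alpha\sum_{j>i}\frac{R_j}{\varepsilon_v}\Big]
\le\frac{C_1\Gamma^\alpha}{(\eta R)^d}\Big(\frac{R_l}{\varepsilon_v}\Big)^d,
\end{aligned}
$$

where $C_1$ depends only on $d$. Since $\Gamma^{1-\alpha}=(C_0/(\eta R))^d$, the induction closes when $C_0^d\ge C_1$. ∎

*Proof of Theorem* 3.1. Let $c_0$ be the center of $D$. Take $f_0(x)=c_0-x$, $R=1/4$ and $\eta=\zeta/(16\Lambda)$. Let $J$ be the least nonnegative integer with $\Gamma(R_J/\varepsilon_*)^d\le1/2$. Then $J\ge1$, so $R_J\ge c\varepsilon_*$. By Lemma 3.2, $|X_*-\theta|>R_J$ with probability at least $1/2$. The same bound therefore holds for some fixed value of $(w_j)$. ∎

## 4. Asymptotic Distribution

Consider any sequence of schedules $\mathcal P_n$ with $N=N_n\to\infty$. We add one of two conditions to (A1).

(A3) The $\xi_u$ have a common law with mean zero and finite covariance $S$, and each is independent of the past and of the random numbers. The root is interior to $D$, and $f(x)=F(x-\theta)+\delta(x)$ with $\delta(x)=o(|x-\theta|)$ as $x\to\theta$.

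(A4) Condition (A3) holds, and $\delta(x)=O(|x-\theta|^{1+\gamma})$ for some $\gamma>0$, which may depend on $f$.

The remainder in (A4) is the one used in [1]. Condition (A1) gives $|f(x)|\ge|x-\theta|/\kappa$ on $D$, so $F$ is invertible.

We say that an efficiency $e>0$ is *attainable* under (A3) if one sequence of procedures satisfies

$$\sqrt{eN}\,(X_*-\theta)\Rightarrow N(0,\Sigma)$$

for every function and noise law that obey (A1) and (A3). Attainability under (A4) is defined in the same way. Thus $e=1$ is the performance of $N$ fully sequential measurements. Put

$$e_0=\lim_{K\to\infty}\liminf_n\frac{\#\{u\in\mathcal P_n:M_u\ge N/K\}}N,\qquad
e_1=\lim_{\beta\downarrow0}\liminf_n\frac{\#\{u\in\mathcal P_n:M_u\ge N^{1-\beta}\}}N .$$

**Theorem 4.1.** *Under* (A3)*, every $e\in(0,e_0)$ is attainable, and no $e>e_0$ is attainable. Under* (A4)*, an efficiency $e>0$ is attainable if and only if $e\le e_1$.*

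The negative assertions do not assume that the convergence is uniform in $f$. We begin with the construction. Its last step is a slope correction of the kind used in [3, 4].

**Lemma 4.2.** *Let $G_n\subset\mathcal P_n$ have size $m\to\infty$, and suppose that $\max_{u\in G_n}\varepsilon_u\le m^{-1/2+o(1)}$. There are procedures for which $\sqrt m(X_*-\theta)\Rightarrow N(0,\Sigma)$ under* (A1) *and* (A4)*. If also $\sum_{u\in G_n}\varepsilon_u=O(\sqrt m)$, this holds under* (A1) *and* (A3).

*Proof.* Put $q=m^{-1/4}$ and $s=m^{-1/8}$. Run the algorithm of Section 2, but let each $u\in G_n$ independently be a *probe* with probability $q$. A probe is measured at $X_u=\hat\theta_u+sU_u$, with $U_u$ uniform on $\{-1,1\}^d$. Let bars denote averages over the other members of $G_n$, whose number is $m(1+o_P(1))$. Define

$$\hat F=\frac1{qms}\sum_{\text{probes}}Y_uU_u',\qquad X_*=\bar X-\hat F^{-1}\bar Y,$$

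with $X_*=0$ if this is undefined.

Theorem 2.1 applies for large $m$, and $E|Z_u|^{5/4}<\infty$. Conditionally on the type of $u$, the $L^{5/4}$ norm of $X_u-\theta$ is therefore at most $Cs$ for a probe, and at most $C\varepsilon_u$ otherwise.

The bound $|\delta(x)|\le C|x-\theta|$ holds everywhere. Split the expectation according to whether $X$ lies in a small ball about $\theta$. This gives a nondecreasing function $\mu$, with $\mu(0+)=0$, such that

$$\|X-\theta\|_{5/4}\le Ch\quad\text{implies}\quad E|\delta(X)|\le h\mu(h). \tag{4.1}$$

Under (A4) we may assume $\gamma\le1/4$ and take $\mu(h)=Ch^\gamma$.

For a probe, $Y_u=sFU_u+F(\hat\theta_u-\theta)+\delta(X_u)+\xi_u$. The four terms contribute to $\hat F$, respectively,

$$F+O_P(m^{-3/8}),\qquad O_P(m^{-3/8+o(1)}),\qquad O_P(\mu(s)),\qquad O_P(m^{-1/4}).$$

The first and last estimates follow from variances, and the other two from first moments. Hence $\hat F-F=o_P(1)$ under (A3), and $\hat F-F=O_P(m^{-\gamma/8})$ under (A4). Now

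$$X_*-\theta=(I-\hat F^{-1}F)(\bar X-\theta)-\hat F^{-1}\bar\delta-\hat F^{-1}\bar\xi. \tag{4.2}$$

With $\varepsilon^\circ=m^{-1}\sum_{G_n}\varepsilon_u$, we have $\bar X-\theta=O_P(\varepsilon^\circ)$ and $\bar\delta=O_P(\varepsilon^\circ\mu(\max_{G_n}\varepsilon_u))$. Under either set of hypotheses, the first two terms in (4.2) are $o_P(m^{-1/2})$. The central limit theorem gives $\sqrt m\,\bar\xi\Rightarrow N(0,S)$, and the assertion follows. ∎

*Proof of Theorem* 4.1. If $0<e<e_0$, there are sets $G_n$ with $|G_n|/N\to e$ on which $M_u\ge N/K$, for a fixed $K$. If $0<e\le e_1$, a diagonal choice gives such sets with $M_u\ge N^{1-o(1)}$. Lemma 4.2 now proves the positive assertions.

Suppose that $e$ is attainable and exceeds the threshold, which is $e_0$ under (A3) and $e_1$ under (A4). Choose $e_2<e_3<e_4$ strictly between the threshold and $e$. Take $N(0,I)$ noise. We derive a contradiction in four steps.

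*Step 1: choice of amplitudes.* Along a subsequence, there are numbers $\eta=\eta_n\to0$, with $\eta\ge N^{-1/8}$, such that

$$\#\{u:M_u\ge\eta^{2d+10}N\}\le e_2N. \tag{4.3}$$

Under (A3), let $\eta$ tend to zero slowly enough, and put $\gamma=0$. Under (A4), take $\eta=N^{-\gamma}$ with a sufficiently small fixed $\gamma\in(0,1/8]$. In both cases $\eta N^{\gamma/2}\to0$.

*Step 2: from pointwise to locally uniform performance.* Measure distances between functions by

$$\|g\|_\gamma=\sup|g|+\sup\|g_x\|+\sup_{x\ne y}\frac{\|g_x(x)-g_x(y)\|}{|x-y|^\gamma}.$$

Let $\mathcal D$ be the set of smooth gradient fields $f$ at finite distance from $x\mapsto-x$ such that $\sup\|f_x+I\|<1/2$, the root $\theta$ lies in $(1/4,3/4)^d$, and $f(x)=\theta-x$ near $\theta$. Its closure $\mathcal X$ is a complete metric space.

On $\mathcal X$ we have $|\theta_f-\theta_g|\le2\sup|f-g|$. Every member of $\mathcal X$ satisfies (A1) and (A3) with $F=-I$. It also satisfies (A4) if $\gamma>0$. Put

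$$\Psi_n(f)=E_f\exp(-N|X_*-\theta_f|^2/2),\qquad\psi(x)=(1+1/x)^{-d/2}.$$

The relative entropy between the laws of the data under $f$ and $g$ is at most $N\sup|f-g|^2/2$. Hence each $\Psi_n$ is continuous on $\mathcal X$. By attainability, $\Psi_n(f)\to\psi(e)>\psi(e_4)$ for every $f\in\mathcal X$.

The closed sets $\{f:\Psi_n(f)\ge\psi(e_4)\text{ for all }n\ge n_0\}$, $n_0\ge1$, therefore cover $\mathcal X$. By Baire's theorem, one of them contains a ball about some $f_0\in\mathcal D$.

Apply (3.1) to this $f_0$, using a fixed ball $B_0\subset(1/4,3/4)^d$ about its root on which it is affine. Use the amplitude $\eta$ of Step 1. For large $n$, choose $j$ with

$$\eta^{-2}N^{-1/2}\le R_j<16\eta^{-2}N^{-1/2},$$

and put $J=j+1$. By (3.2), $\|f_J-f_0\|_\gamma\le C\eta R_J^{-\gamma}\le C\eta N^{\gamma/2}\to0$. Also $f_J\in\mathcal D$ for large $n$. Consequently, averaging over the $w_i$,

$$E\,\Psi_n(f_J)\ge\psi(e_4). \tag{4.4}$$

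*Step 3: few measurements reach the last perturbation.* If $M_u<\eta^{2d+10}N$, Lemma 3.2 gives

$$P(X_u\in B_j)\le C(\eta^{-(d+2)}\eta^{-2}\eta^{d+5})^d=C\eta^d.$$

Put $m=\lceil e_3N\rceil$. By (4.3) and Markov's inequality, with probability tending to one at most $m$ measurements lie in $B_j$.

*Step 4: reduction to a normal mean.* Condition on $w_0,\dots,w_{j-1}$. The only unknown is $w=w_j=\theta-c_j$, and

$$Y_u=f_j(X_u)+A_uw+\xi_u,\qquad A_u=A((X_u-c_j)/R_j).$$

Here $\|A_u\|\le1$, and $A_u=0$ when $X_u\notin B_j$.

Given independent $T_1,\dots,T_m\sim N(w,I)$, we can simulate the procedure. Answer the $i$-th measurement in $B_j$ by

$$f_j(X_u)+A_uT_i+(I-A_u^2)^{1/2}\tilde\xi_u,$$

and answer a measurement outside $B_j$ by $f_j(X_u)+\tilde\xi_u$. The $\tilde\xi_u$ are independent $N(0,I)$. The simulation is exact until an $(m+1)$-th measurement in $B_j$ is requested. By Step 3, the left side of (4.4) is at most $o(1)$ plus the best value of $E\exp(-N|\hat w-w|^2/2)$ over estimates based on the $T_i$.

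The variable $z=\sqrt N w$ is uniform on a ball of radius $\varrho\ge1/\eta$. The statistic $y=\sqrt N\,\bar T\sim N(z,(N/m)I)$ is sufficient. Let $\varphi$ be the density of $N(0,(N/m)I)$. For all $y$ and $\hat z$,

$$\int_{\mathbf R^d}\exp(-|\hat z-z|^2/2)\,\varphi(y-z)\,dz\le\psi(m/N).$$

Integrate over $|y|\le\varrho+\sqrt\varrho$ and divide by the volume of the ball of radius $\varrho$. The best value is thus at most

$$(1+\varrho^{-1/2})^d\,\psi(m/N)+P(|y-z|>\sqrt\varrho)=\psi(e_3)+o(1).$$

Since $\psi(e_3)<\psi(e_4)$, this contradicts (4.4). ∎

## 5. Further Discussions

It remains to solve (1.3) for particular schedules. Put

$$\lambda=\frac d{d+2},\qquad\tau_p=\frac{\ln\ln(3p)}{\ln(1+2/d)},\qquad\Phi_p(k)=p^{-\lambda^k}+(k-\tau_p)_+ .$$

In terms of $y_v=M_v^{1/(1-\lambda)}$, the recursion reads $y_v=1+\sum_{u\prec v}y_u^\lambda$. Adding relations to a schedule can only increase these numbers. The following elementary lemma is proved in the appendix.

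**Lemma 5.1.** *If $z_0^{1-\lambda}\asymp1/p$ and $z_{k+1}-z_k\asymp z_k^\lambda$, then $z_k^{1-\lambda}\asymp\Phi_p(k)$, uniformly in $p\ge1$ and $k\ge0$.*

Consider first $p$ processors that pool their data after each of $k$ rounds. In a round, each makes $\ell$ successive measurements. A local step changes $M$ to $M(1+1/M)^{1-\lambda}$, an increase of order one. If $y^{(k)}$ denotes the value of $y$ after $k$ rounds, then

$$y^{(k+1)}-y^{(k)}\asymp p\ell\,\big(y^{(k)}+\ell^{1/(1-\lambda)}\big)^\lambda .$$

Apply Lemma 5.1 to $z_k=(y^{(k)}+\ell^{1/(1-\lambda)})/(p\ell)^{1/(1-\lambda)}$. This gives

$$M_*\asymp\ell\,p\,\Phi_p(k). \tag{5.1}$$

In particular, $p$ processors that communicate only at the end are worth about $p^{2/(d+2)}$ processors.

We now return to the pipe line of [1], with $p=r+1$ processors and $N=kp$ measurements. Here $k$ is the number of cycles. A single processor would make $k$ measurements in the same time, so efficiency $e$ corresponds to a speedup of $ep$.

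**Theorem 5.2.** *For the pipe line, $M_*\asymp p\,\Phi_p(k)$, with constants that depend only on $d$. If $p\to\infty$, the following also hold.*

(a) *Suppose that $\tau_p/k\to s\in[0,\infty]$. An efficiency $e>0$ is attainable under* (A3) *if and only if $e\le1-s$.*

(b) *Under* (A4)*, efficiency $1$ is attainable if $k\to\infty$. Otherwise no positive efficiency is attainable.*

*Proof.* Extend the pipe line to all $v\ge1$. Then $M_v$ is nondecreasing and $M_*=M_{(k+1)p}$. The upper bound follows from (5.1) with $\ell=1$, because that schedule contains all the relations of the pipe line.

For the lower bound, put $v_0=1$, $m_j=\lceil p2^{j-k-1}\rceil$ and $v_j=v_{j-1}+p+m_j-1$ for $1\le j\le k$. Then $v_k\le(k+1)p$ and $y_{v_j}\ge m_jy_{v_{j-1}}^\lambda$. Hence

$$\ln y_{(k+1)p}\ge\sum_{i=0}^{k-1}\lambda^i\big(\ln p-(i+1)\ln2\big),$$

so $M_{(k+1)p}\ge cp^{1-\lambda^k}$. This is at least $cp$ when $k\ge\tau_p$. Moreover, $y_{v+2p}\ge y_v+py_v^\lambda$, which gives $M_{v+2p}\ge M_v+cp$ from then on. This proves the first assertion.

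It follows that, for $jp<u\le(j+1)p$,

$$cp\,\Phi_p(j-1)\le M_u\le Cp\,\Phi_p(j), \tag{5.2}$$

where the lower bound is used only for $j\ge1$.

(a) The measurements with $j\le\tau_p$ satisfy $M_u/N\le Cp^{-\lambda^k}/k\to0$. Hence $e_0\le(1-s)_+$. If $s<1$, the lower bound in (5.2) gives equality.

To attain the endpoint, let $G_n$ consist of the cycles with $j\ge\tau_p+2+k/\ln N$. Then $|G_n|/N\to1-s$. By (5.2), $\min_{G_n}M_u\ge cN/\ln N$ and $\sum_{G_n}\varepsilon_u=O(\sqrt N)$. Thus Lemma 4.2 applies.

(b) If $k$ is bounded along a subsequence, then $\max_uM_u\le N^{1-c}$ eventually along it, and $e_1=0$. Suppose that $k\to\infty$. Along subsequences with $k>\tau_p^2$, part (a) gives $e_1\ge e_0=1$. Along those with $k\le\tau_p^2$, we have $N=p^{1+o(1)}$. For each $\beta>0$, (5.2) then gives $M_u\ge N^{1-\beta}$ outside a bounded number of cycles. Hence $e_1=1$. ∎

Part (a) has the form of Amdahl's law. To first order, the best speedup is $p(1-\tau_p/k)$, and the first $\tau_p$ cycles are a serial part that no procedure can avoid.

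Finally, we examine the cost of communication when the supply of processors is unlimited. Place a processor at each vertex of an infinite, connected, locally finite, vertex-transitive graph. Each processor starts a measurement at times $0,1,2,\dots$, and data cross one edge per unit of time. Thus $(x,s)\prec(y,t)$ when $s<t$ and $\operatorname{dist}(x,y)\le t-s$.

Let $B(t)$ be the number of vertices in a ball of radius $t$. At time $t$, a vertex has access to $N_t=\sum_{s=1}^tB(s)$ measurements. Its minimax mean square error is of order $1/M_t$, where

$$M_t^{1+d/2}=1+\sum_{s=0}^{t-1}B(t-s)M_s^{d/2}. \tag{5.3}$$

**Theorem 5.3.** *We have $M_t\asymp N_t$ for $t\ge1$ if and only if $B(t)$ is bounded by a polynomial. If $B(t)=\exp(gt+o(t))$ with $g>0$, then $M_t=N_t^{2/(d+2)+o(1)}$.*

*Proof.* By the theorems of Gromov and Trofimov (see [15]), a graph of the stated kind with polynomially bounded growth has $B(t)\asymp t^q$ for an integer $q$. Then

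$$\sum_{s<t}B(t-s)(s+1)^{(q+1)d/2}\ge c_1(t+1)^{(q+1)(1+d/2)}\qquad(t\ge1).$$

Induction in (5.3) gives $M_t\ge\min(1,c_1)(t+1)^{q+1}\ge cN_t$. The reverse bound $M_t\le1+N_t$ always holds.

Conversely, put $T_t=1+N_t$ and suppose that $M_t\ge cT_t$. Split (5.3), at time $2t$, into the ranges $s<t$ and $s\ge t$. This gives

$$cT_{2t}^{1+d/2}\le T_{2t}T_t^{d/2}+T_tT_{2t}^{d/2}.$$

Hence $T_{2t}\le CT_t$, and the growth is polynomial.

In the exponential case, (5.3) gives $y_t\ge N_t$. Fix $g_1>g$. If $y_s\le K\exp(g_1s)$ for $s<t$, then

$$y_t\le1+CK^\lambda\exp(g_1t)\sum_{s\ge0}\exp(-(1-\lambda)g_1s)\le K\exp(g_1t),$$

provided that $K$ is large. Thus $y_t=N_t^{1+o(1)}$. ∎

On an infinite line of processors, the optimal mean square error at real time $t$ is therefore of order $t^{-2}$. On a regular tree of degree at least three, its exponent in $N_t$ is the same as if all the measurement points had been chosen in advance.

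The constants in this paper depend on $d$, and no claim is made for a dimension that grows with $N$. The mixing noise allowed in [1] and random schedules are also outside its scope.

## Appendix

*Proof of Lemma* 3.3. Condition on all $w_i$ with $i\ne j$. Write $w_j=\eta R_j\omega$, where $\omega$ is uniform on the unit ball. The function $g_\omega=f_J-f_j$ vanishes outside $B_j$ and has the form

$$g_\omega(x)=A((x-c_j)/R_j)\,w_j+G(x-c_j-w_j).$$

Here $G$ does not depend on $\omega$, and $\|G_x\|\le\Lambda\eta\le1$ by (3.2). Thus

$$|g_\omega|\le R_j,\qquad\|\partial g_\omega/\partial\omega\|\le R_j. \tag{a.1}$$

The data at $v$ are the random numbers and $(Y_u)_{u\prec v}$. By transitivity, they determine $X_v$ and all $X_u$ with $u\prec v$. The event $H_1=H\cap\Omega_j^c$ is a set of data that does not depend on $\omega$.

Let $P^0$ be the law of the data when $f=f_j$, and put $\xi_u^0=Y_u-f_j(X_u)$. Let $\chi_u$ indicate that $u$ is among the first $\lfloor R_j^{-2}\rfloor$ predecessors of $v$ measured in $B_j$. Define

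$$L_\omega=\exp\sum_{u\prec v}\chi_u\Big(g_\omega'(X_u)\xi_u^0-\tfrac12|g_\omega(X_u)|^2\Big).$$

On $H_1$, this is the likelihood ratio of the true law of the data with respect to $P^0$.

By (a.1), $\sum_u\chi_u|g_\omega(X_u)|^2\le1$. The exponential martingale therefore gives

$$E^0L_\omega^q\le\exp(|q^2-q|/2)\qquad\text{for all real }q. \tag{a.2}$$

Each partial derivative of $\ln L_\omega$ in $\omega$ equals

$$\sum_u\chi_u\,\partial g_\omega'(X_u)\xi_u^0-\sum_u\chi_u\,\partial g_\omega'(X_u)g_\omega(X_u).$$

By (a.1), the second sum is at most $1$ in absolute value, and the moment generating function of the first is at most $\exp(s^2/2)$. Hence every moment of $|\nabla_\omega L_\omega|$ is bounded by a constant that depends only on its order and on $d$.

We control the supremum of the likelihood ratio through these moments, in the manner of [14]. For $q>d$, the Sobolev–Morrey inequality on the unit ball states that

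$$\sup_\omega L_\omega^q\le C(d,q)\int\big(L_\omega^q+|\nabla_\omega L_\omega|^q\big)\,d\omega .$$

Thus $L^*=\sup_\omega L_\omega$ has bounded moments of every positive order. Let $\bar L$ be the average of $L_\omega$ over the ball. By Jensen's inequality and (a.2), the same is true of $1/\bar L$.

For given data, the condition $X_v\in B_l$ confines $\omega$ to a ball of radius $R_l/(\eta R_j)$. The conditional probability to be estimated is therefore at most

$$\Big(\frac{R_l}{\eta R_j}\Big)^dE^0(L^*1_{H_1}).$$

By Hölder's inequality,

$$E^0(L^*1_{H_1})\le\big(E^0\bar L1_{H_1}\big)^\alpha\Big(E^0(L^*)^{d+2}\bar L^{-(d+1)}\Big)^{1/(d+2)}\le C\big(E^0\bar L1_{H_1}\big)^\alpha .$$

The quantity $E^0\bar L1_{H_1}$ is the conditional probability of $H_1$. Average over the $w_i$, $i\ne j$, and use the concavity of $x^\alpha$ and the inclusion $H_1\subset H$. ∎

*Proof of Lemma* 5.1. Put $x_k=z_k^{1-\lambda}$. Then

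$$x_{k+1}=x_k^\lambda(x_k+a_k)^{1-\lambda},\qquad a_k\asymp1. \tag{a.3}$$

In particular $x_{k+1}\ge cx_k^\lambda$, which iterates to $x_k\ge cp^{-\lambda^k}$. For $k\ge\tau_p$ this is bounded below, and (a.3) gives $x_{k+1}-x_k\ge c$. The lower bound follows.

Let $k_1$ be the first index with $x_{k_1}>1$. For $k<k_1$ we have $x_{k+1}\le Cx_k^\lambda$. Hence $x_k\le Cp^{-\lambda^k}$ for $k\le k_1$. At $k=k_1$ this shows that $p^{-\lambda^{k_1}}\ge c$, and so $k_1\ge\tau_p-C$. Since $x_{k+1}\le x_k+C$ always holds, for $k>k_1$ we obtain

$$x_k\le C(1+k-k_1)\le C\Phi_p(k).$$

This proves the upper bound. ∎
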